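# Certifying Polynomial Threshold Classifiers from Population Statistics Can Require Ackermannian Precision

Claude

*Autonomous unpublished manuscript*

## Abstract

Sabato and Yom-Tov (2020) lower-bounded the unfairness and error of a classifier from its true and predicted positive rates in sub-populations, and asked which assumptions permit upper bounds. We study classifiers that threshold a degree-$d$ polynomial of independent uniform binary attributes, when these rates are published for every combination of $t\ge d$ attributes. A theorem of Diakonikolas and Kane implies that sufficiently close agreement between the rates certifies unfairness and error below $\epsilon$, for any number of attributes. The precision it requires has Ackermann-type growth, and they conjectured that quasi-polynomial precision suffices.

We refute this conjecture for every $d\ge2$ and show that Ackermann-type growth is necessary. For every fixed $t$, the worst-case number of bits of precision is at least a power of $1/\epsilon$ when $d=2$, and at least a tower of height $\Omega(\log(1/\epsilon))$ when $d=3$. The bound rises one level of the Ackermann hierarchy with each further degree. For $t=d\ge3$ it persists, one level lower, when the true label is also a degree-$d$ threshold function. Finally, with $n$ attributes and $t=d$ of inverse-Ackermann order in $n$, the rates can agree to within $2^{-\Omega(n)}$ while unfairness and error both exceed $0.49$.

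## 1. Introduction

Consider a regulator who must decide whether to approve a lender's model for predicting default. The regulator has no individual records. It receives the rate of predicted defaults in each sub-population, and obtains the rate of actual defaults from a credit registry. A large gap between the two is evidence against the model, and Sabato & Yom-Tov (2020) showed how to convert such gaps into a lower bound on

$$\texttt{disc}_\beta:=\beta\cdot\texttt{unfairness}+(1-\beta)\cdot\texttt{error},\qquad\beta\in[0,1].$$

Approval, however, requires an upper bound. Matching rates do not supply one, since the model might flag the right number of people in each sub-population and still flag the wrong people. Sabato and Yom-Tov left upper bounds as an open problem, and suggested that modeling assumptions may be needed.

A natural assumption is that the statistics are at least as detailed as the classifier. Suppose that the classifier thresholds a score in which at most $d$ attributes interact at a time, and that the rates are cross-tabulated by every $d$ attributes. Then exact agreement of the tables forces zero error (Chow, 1961; Bruck, 1990), and hence zero unfairness. But published rates are rounded or estimated. This raises three questions:

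- How closely must the tables agree to certify that $\texttt{disc}_\beta<\epsilon$?
- Does the difficulty disappear if a few more attributes are cross-tabulated?
- Does it disappear if the true label obeys the same model as the classifier?

For uniform binary attributes, the theorem of Diakonikolas & Kane (2019) gives a sufficient precision that does not depend on the number of attributes. They report that its inverse grows like $\mathrm{Ackermann}(d+O(1),1/\epsilon)$, and conjecture that the truth is quasi-polynomial in $1/\epsilon$ for fixed $d$.

We show that their growth rate is correct up to a constant number of Ackermann levels. The last two questions also have negative answers. All of our bounds are worst-case and unconditional, and they apply even to a regulator who knows the classifier.

**Paper structure.** Related work is reviewed next, and Section 2 fixes notation. Section 3 states the main theorems. Section 4 derives them from two constructions, which are proved in the appendices. Section 5 gives consequences, and Section 6 discusses limitations.

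### Related work

Bounds on joint behavior from aggregate tables go back to Duncan & Davis (1953). Kallus et al. (2022) use such bounds to assess fairness when the protected attribute is unobserved. Sabato et al. (2025) extend best-case auditing from population statistics to multiclass classifiers.

On the uniform cube, tables of order $d$ carry the same information as the Fourier coefficients of degree at most $d$, known as the *Chow parameters*. For $d=1$, stable recovery from these parameters was proved by O'Donnell & Servedio (2011). De et al. (2014) showed that accuracy $\epsilon^{O(\log^2(1/\epsilon))}$ suffices. Using a construction of Håstad (1994), they also showed that accuracy $\epsilon^{\Omega(\log\log(1/\epsilon))}$ is necessary. We know of no earlier lower bound beyond quasi-polynomial for any fixed degree.

Chains of inequalities that force large weights in *exact* threshold representations appear in Beigel (1994), Håstad (1994) and Podolskii (2009). We borrow this idea. The obstacle here is that the constraints in a long chain hold on rare inputs, which an approximation can ignore. We arrange the chain so that the growth forced by earlier constraints compensates for the rarity of later ones. A similar feedback causes Ackermannian growth in chains of polynomial ideals (Moreno Socías, 1992). Matching moments by a clipped polynomial, used in Lemma 4.4, comes from Trevisan et al. (2009) and De et al. (2014).

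## 2. Setting and Notations

An individual has attributes $X$, uniform on $\{\pm1\}^n$, a true label $Y\in\{\pm1\}$, and a predicted label $\hat Y=f(X)$. A *problem* is a joint distribution of these variables. A *degree-$d$ threshold function* has the form $\mathrm{sign}(p)$, where $p$ is a real polynomial of degree at most $d$ and $\mathrm{sign}(0)=1$. Write $\chi_S=\prod_{i\in S}X_i$.

A set $S\subseteq[n]$ partitions the population into regions $g\in\{\pm1\}^S$. Its *table* lists the weight $w_g$ of each region and the rates $\pi_g=\mathbb P_g[Y=1]$ and $\hat p_g=\mathbb P_g[\hat Y=1]$. Define

$$V_S:=\sum_g w_g|\pi_g-\hat p_g|,\qquad \Delta_t:=\sum_{|S|\le t}V_S.$$

Here $V_S$ is the Sabato–Yom-Tov lower bound on the error obtained from this table. The *mismatch* $\Delta_t$ sums it over all tables of order at most $t$.

The protected attribute is $G=(X_1,X_2)$. Let $b_g^y=\mathbb P[\hat Y\ne y\mid Y=y,G=g]$. Following Sabato & Yom-Tov (2020), set $\texttt{error}=\mathbb P[\hat Y\neq Y]$ and

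$$\texttt{unfairness}=\sum_y\min_{a\in[0,1]}\sum_g\mathbb P[G=g,Y=y]\,\eta(a,b_g^y).$$

The function $\eta(a,b)$ equals $1-b/a$ if $b<a$, equals $1-\frac{1-b}{1-a}$ if $b>a$, and is zero otherwise.

**Lemma 2.1.** *Always $\texttt{unfairness}\le\min\{\texttt{error},1/2\}$. Suppose that $Y=\hat Y$ whenever $X_1=X_2$, and that for both labels $y$,*

$$\mathbb P[Y=y,\hat Y\ne y]\le\mathbb P[Y=y,X_1=X_2].\tag{1}$$

*Then $\texttt{unfairness}=\texttt{error}$.*

*Proof.* For the label $y$, the choice $a=0$ costs $\mathbb P[Y=y,\hat Y\ne y]$, and $a=1$ costs $\mathbb P[Y=y,\hat Y=y]$. This gives the first claim. Under the additional assumptions, every $a>0$ costs at least the right side of (1), since $\eta(a,0)=1$. So $a=0$ is optimal. ∎

The first claim holds for any partition into regions. Hence, for every $\beta$, the Sabato–Yom-Tov lower bound from the table of $S$ is at most $V_S$.

**Lemma 2.2.** *Let $\rho_S=\frac12|\mathbb E[(Y-\hat Y)\chi_S]|$. Then*

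$$\sum_{|S|\le t}\rho_S\ \le\ \Delta_t\ \le\ (2n+1)^t\max_{|S|\le t}\rho_S.$$

*Proof.* We have $w_g|\pi_g-\hat p_g|=\frac12|\mathbb E[(Y-\hat Y)\mathbf 1_g]|$. Since $\chi_S$ is a signed sum of the indicators $\mathbf 1_g$, it follows that $\rho_S\le V_S$. Conversely, $\mathbf 1_g$ is an average of signed monomials of degree at most $|S|$, and there are at most $(2n+1)^t$ regions in total. ∎

The Ackermann hierarchy is defined by

$$A_1(k)=2k,\qquad A_{d+1}(k)=\underbrace{A_d\circ\dots\circ A_d}_{k\text{ times}}(1).$$

Thus $A_2(k)=2^k$, and $A_3(k)$ is a tower of $k$ twos. By induction, $A_d(k)\ge2k$ for all $d$, and $A_d(k)\ge 2^k$ for $d\ge2$. The inverse Ackermann function is $\alpha(n)=\min\{s:A_s(3)\ge n\}$. Logarithms are in base 2.

## 3. Large Discrepancy with Nearly Identical Statistics

The first theorem concerns a fixed degree and tables of any fixed order.

**Theorem 3.1.** *For all $2\le d\le t$ there is a $c\in(0,1)$ such that the following holds for all sufficiently large $n$ and all $k$ with $A_d(k)\ge n$.*

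*(a) Some problem with $n$ attributes and a degree-$d$ threshold classifier has*

$$\Delta_t\le2^{-cn}\qquad\text{and}\qquad\texttt{unfairness}=\texttt{error}\ge c^k.$$

*(b) Some problem with $n$ attributes, in which both $\hat Y$ and $Y$ are degree-$(d+1)$ threshold functions of $X$, has $\Delta_{d+1}\le2^{-cn}$ and $\texttt{unfairness}=\texttt{error}\ge c^k$.*

In part (a), an exponentially small mismatch conceals a discrepancy of $n^{-O(1)}$ when $d=2$, and of $2^{-O(\log^*n)}$ when $d=3$. The second theorem lets the degree grow very slowly. The concealed unfairness then approaches $1/2$, its largest possible value.

**Theorem 3.2.** *For every $\gamma\in(0,1/4)$ there is a $c>0$ such that, for all sufficiently large $n$, some $d\le\alpha(n)/c$ satisfies the following.*

*(a) Some problem with $n$ attributes and a degree-$d$ threshold classifier has*

$$\Delta_d\le2^{-cn}\qquad\text{and}\qquad\texttt{unfairness}=\texttt{error}\ge\tfrac12-\gamma.$$

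*(b) Some problem with $n$ attributes, in which both $\hat Y$ and $Y$ are degree-$(d+1)$ threshold functions of $X$, has $\Delta_{d+1}\le2^{-cn/\alpha(n)}$ and $\texttt{unfairness}=\texttt{error}\ge\frac14-\gamma$.*

Each of these problems can be compared with the one that has the same classifier and $Y=\hat Y$. There the discrepancy is zero and the tables agree exactly. A report whose total tolerance exceeds the stated mismatch cannot rule out the bad problem, even if the classifier is in fact perfect.

## 4. Hiding Errors from Population Statistics

We look for a randomized set of individuals whose labels can be reversed with almost no effect on any table.

**Definition 4.1.** A *$(d,t,\mu,\delta)$-mask* on $N$ attributes consists of a degree-$d$ threshold function $f$ with $\mathbb Ef=0$ and a function $h:\{\pm1\}^N\to[0,1]$, such that

$$\mathbb Eh\ge\mu\qquad\text{and}\qquad|\mathbb E[fh\chi_S]|\le\delta\quad\text{for all }|S|\le t.$$

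**Proposition 4.2.** *For all $1\le d\le t$ there is a $C$ such that, for all integers $k\ge1$ and $1\le m\le A_d(k)$, there is a $(d,t,2^{-Ck},2^{-m})$-mask on at most $Cm$ attributes.*

Appendix A proves this in three stages. First, a low-degree polynomial that nearly agrees in sign with a majority vote must be relatively small on ties. Second, such constraints can be chained. Third, one additional degree replaces a rare tie event by an event of constant probability, which allows the chaining to be iterated.

**Proposition 4.3.** *Let $s,\ell,L$ be positive integers with $L\le A_s(3)-5$, and let $d=\ell(s+1)$. There is a $\big(d,\,d,\,1-(1-2^{-11})^\ell,\,\ell5^{-L}\big)$-mask on $\ell(7L+5+s)$ attributes.*

This mask is explicit, and is given in Appendix B. The next lemma converts masks into problems.

**Lemma 4.4.** *Suppose that there is a $(d,t,\mu,\delta)$-mask on $N$ attributes, with $t\ge d$ and $0<\delta<1$.*

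*(a) For every $n\ge N+2$, some problem with $n$ attributes and a degree-$d$ threshold classifier has $\Delta_t\le(2n+1)^t\delta$ and $\texttt{unfairness}=\texttt{error}\ge\mu/2$.*

*(b) For every $n\ge N+2+(d+1)\lceil\log(1/\delta)\rceil$, some problem with $n$ attributes, in which $\hat Y$ and $Y$ are degree-$(d+1)$ threshold functions, has $\Delta_{d+1}\le(2n+1)^{d+1}\delta$ and*

$$\texttt{unfairness}=\texttt{error}\ge\tfrac14\big(1-\delta-\sqrt{1-\mu}\big).$$

*Proof.* Place the mask on attributes $x$ that exclude $X_1$ and $X_2$. Any set $S$ containing an unused attribute will have $\rho_S=0$.

(a) Let $\hat Y=f(x)$. If $X_1\ne X_2$, let $Y=-\hat Y$ with probability $h(x)$. In all other cases let $Y=\hat Y$. The error is $\mathbb Eh/2$. Since $\mathbb Ef=0$, the left side of (1) is at most $1/4$ and the right side equals $1/4$. Moreover,

$$\tfrac12\mathbb E[\hat Y-Y\mid X]=fh\cdot\mathbf 1[X_1\ne X_2],$$

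so $\rho_S\le\delta$ for $|S|\le t$. Lemmas 2.1 and 2.2 give the claim.

(b) *Step 1: fitting a clipped polynomial.* Let $\varphi=(1-\delta)f(1-h)$. Then $\|\varphi\|_2^2\le1-\mu$, and $|\mathbb E[(f-\varphi)\chi_S]|\le2\delta$ for $|S|\le d$.

Let $\mathrm{clip}$ denote projection onto $[-1,1]$, and let $\psi(u)=\int_0^u\mathrm{clip}(v)\,dv$. We have $\psi(Q)-\varphi Q\ge\delta|Q|-\frac12$. Therefore $\mathbb E[\psi(Q)-\varphi Q]$ has a minimizer $Q$ among polynomials of degree at most $d$. Writing $\bar Q=\mathrm{clip}(Q)$, stationarity gives

$$\mathbb E[(\varphi-\bar Q)\chi_S]=0\qquad\text{for all }|S|\le d.$$

In particular, $\mathbb E[Q(\varphi-\bar Q)]=0$. Also $(Q-\bar Q)(\varphi-\bar Q)\le0$ pointwise. Hence $\mathbb E[\bar Q(\varphi-\bar Q)]\ge0$, and Cauchy–Schwarz gives $\|\bar Q\|_2\le\|\varphi\|_2\le\sqrt{1-\mu}$.

*Step 2: rounding with parities.* Let $m=\lceil\log(1/\delta)\rceil$. Let $\xi_1,\dots,\xi_m$ be the products of disjoint blocks of $d+1$ new attributes each, and let $U=\sum_i2^{-i}\xi_i$. This variable is uniform on the midpoints of $2^m$ equal subintervals of $[-1,1]$. Therefore $\tilde f=\mathrm{sign}(Q+U)$ satisfies $|\mathbb E[\tilde f\mid x]-\bar Q|\le\delta$.

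Any $d$ of the new attributes are jointly independent of $(x,\xi)$. So a monomial of degree at most $d$ that contains a new attribute is uncorrelated with $\tilde f-f$. Together with Step 1, this gives

$$|\mathbb E[(\tilde f-f)\chi_S]|\le3\delta\qquad\text{for all }|S|\le d.\tag{2}$$

*Step 3: switching.* By shifting and scaling, write $f=\mathrm{sign}(p)$ with $|p|>1$ everywhere. Define

$$F(z)=\mathrm{sign}\Big(U+\tfrac{1+z}2\,Q+\tfrac{1-z}2\,p\Big),\qquad\hat Y=F(X_1),\qquad Y=F(X_2).$$

Both labels are degree-$(d+1)$ threshold functions. Since $F(1)=\tilde f$ and $F(-1)=f$,

$$\hat Y-Y=\tfrac12(X_1-X_2)(\tilde f-f).$$

Thus $\rho_S=0$ unless $S$ contains exactly one of $1$ and $2$. If it does, and $|S|\le d+1$, then (2) applies to the rest of $S$ and gives $\rho_S\le\delta$. Lemma 2.2 now bounds $\Delta_{d+1}$.

The error is $\frac14(1-\mathbb E[f\tilde f])\ge\frac14(1-\delta-\|\bar Q\|_2)$. Finally, errors occur only when $X_1\neq X_2$, and $Y$ is independent of $X_1X_2$. So (1) holds and Lemma 2.1 applies. ∎

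*Proof of Theorem 3.1.* It suffices to treat the least admissible $k$, which is at most $\lceil\log n\rceil$. Apply Proposition 4.2 with $m=\lfloor(n-2)/(C+d+1)\rfloor$. Both parts of Lemma 4.4 apply, and both give mismatch $2^{-\Omega(n)}$. The error in (a) is at least $2^{-Ck-1}$. The error in (b) is at least $(2^{-Ck-1}-2^{-m})/4$, which exceeds $2^{-Ck-4}$ for large $n$. ∎

*Proof of Theorem 3.2.* Fix $\ell$ with $(1-2^{-11})^\ell\le\gamma^2$. Apply Proposition 4.3 with $s=\alpha(n)$ and $L=\lfloor n/(16\ell)\rfloor$. For large $n$, the mask uses at most $n/2$ attributes, and we may take $\mu=1-\gamma^2$ and $\delta=2^{-L}$. Since $\alpha(n)=O(\log n)$, we have $(2n+1)^{d+1}=2^{O(\log^2n)}$. Part (a) follows from Lemma 4.4(a). For part (b), enlarge $\delta$ to $2^{-\lfloor n/(16(d+1))\rfloor}$ and use Lemma 4.4(b). ∎

## 5. Consequences

### 5.1. The Precision Needed for an Upper Bound

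Fix $\beta\in[0,1]$ and $t\ge d$. Let $\kappa_{d,t}(\epsilon)$ be the infimum of $\Delta_t$ over all problems, with any number of attributes, that have a degree-$d$ threshold classifier and $\texttt{disc}_\beta\ge\epsilon$. A mismatch below $\kappa_{d,t}(\epsilon)$ certifies $\texttt{disc}_\beta<\epsilon$, and no larger cutoff does.

Diakonikolas & Kane (2019) prove that for every $d$ and $\epsilon>0$ there is a $\kappa'>0$, independent of $n$, with the following property. If $f$ is a degree-$d$ threshold function and $\varphi:\{\pm1\}^n\to[-1,1]$, then

$$\Big(\sum_{|S|\le d}\mathbb E[(f-\varphi)\chi_S]^2\Big)^{1/2}\le\kappa'\quad\Longrightarrow\quad\mathbb E|f-\varphi|\le\epsilon.$$

For $\varphi=\mathbb E[Y\mid X]$ we have $\mathbb E|f-\varphi|=2\cdot\texttt{error}$. Lemmas 2.1 and 2.2 therefore give $\kappa_{d,t}(\epsilon)\ge\kappa'/2>0$.

**Corollary 5.1.** *For all $2\le d\le t$ there is a $c'>0$ such that, for all sufficiently small $\epsilon$,*

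$$\log\frac1{\kappa_{d,t}(\epsilon)}\ \ge\ c'\,A_d\big(\lfloor c'\log(1/\epsilon)\rfloor\big).$$

*Moreover, for each fixed $\epsilon\in(0,1/2)$, no primitive recursive function of $d$ bounds $1/\kappa_{d,d}(\epsilon)$.*

*Proof.* For the first claim, use Theorem 3.1(a) with $k=\lfloor\log(1/\epsilon)/\log(1/c)\rfloor$ and $n=A_d(k)$. For the second, use Theorem 3.2(a) with $n=A_s(3)$. It gives a degree $d=O(s)$ with $\log(1/\kappa_{d,d}(\epsilon))=\Omega(A_s(3))$, and $s\mapsto A_s(3)$ has no primitive recursive bound. ∎

Since $\kappa'\le2\kappa_{d,d}(\epsilon)$, the quasi-polynomial conjecture fails for every $d\ge2$.

### 5.2. Learning from Partial Records

In the $d$-restricted focus of attention model (Ben-David & Dichterman, 1998), a learner chooses $d$ attributes before each fresh example, and observes only those attributes and the label. Diakonikolas and Kane learn degree-$d$ threshold functions in this model, with an Ackermann-type dependence on the accuracy. No learner can avoid such a dependence.

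**Corollary 5.2.** *For every $d\ge3$ there is a $c\in(0,1)$ such that the following holds for large $n$ and $A_{d-1}(k)\ge n$. In this model, learning degree-$d$ threshold functions under the uniform distribution to error below $c^k/2$, with probability at least $2/3$, requires at least $2^{cn}/3$ examples.*

*Proof.* Take the two functions from Theorem 3.1(b), applied with $d-1$. They disagree with probability at least $c^k$, so a successful learner distinguishes them with advantage at least $1/3$. When it chooses the set $S$, the two laws of its observation have total variation distance $V_S\le2^{-cn}$. Coupling the observations one at a time bounds its advantage after $M$ examples by $M2^{-cn}$. ∎

## 6. Discussion

Restricting the order of interactions in a classifier makes upper bounds from population statistics possible in principle. We showed that these bounds can be extremely unstable, already for pairwise interactions and independent attributes. The constructions are adversarial and their constants are large, so they make no prediction about typical classifiers.

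The instability can be avoided by letting the order of the tables grow with $1/\epsilon$. Let $\tau=\sum_{|S|>t}\mathbb E[f\chi_S]^2$. Splitting $\mathbb E[f(f-Y)]$ into low and high degrees gives $\texttt{error}\le\Delta_t+\sqrt{\tau\cdot\texttt{error}}$, and so $\texttt{disc}_\beta\le2\Delta_t+\tau$. For fixed $d$, the noise sensitivity bound of Kane (2014) gives $\tau\le t^{-1/2+o(1)}$.

Three questions remain open. The first is where the transition lies between constant $t$ and $t$ polynomial in $1/\epsilon$. The second is the exact Ackermann level for each degree. The third is whether the version in which both labels are threshold functions survives tables of order above their degree.

## A. Proof of Proposition 4.2

Fix $t$. Throughout, $Q$ is an arbitrary polynomial of degree at most $t$ on a uniform cube. Write $\|Q\|=\mathbb E|Q|$ and $\|Q\|_E=\mathbb E[|Q|\mid E]$.

We use two standard hypercontractive inequalities (O'Donnell, 2014, Theorems 9.21 and 9.22): $\|Q\|_q\le(q-1)^{t/2}\|Q\|_2$ for $q\ge2$, and $\|Q\|_2\le e^t\|Q\|$. Hölder's inequality gives $\|Q\|_E\le\mathbb P[E]^{-1/q}\|Q\|_q$. Hence, for $q\ge2$,

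$$\mathbb P[E]\ge2^{-q}\quad\Longrightarrow\quad\|Q\|_E\le H(q)\|Q\|,\qquad H(q):=2(e\sqrt q)^t.\tag{3}$$

**Definition A.1.** Let $R$ be a polynomial such that $R$ and $-R$ have the same distribution, and let $Z\subseteq\{R=0\}$. The pair $(R,Z)$ is an *$(r,a,m)$-amplifier* if $\mathbb P[Z]\ge2^{-r}$ and every $Q$ satisfies

$$\|Q\|_Z\le2^{-m}\|Q\|+2^a\,\mathbb E[v],\qquad\text{where }v:=|Q|\cdot\mathbf 1[QR<0].\tag{4}$$

Its *degree* is that of $R$, its *size* is its number of attributes, and its *gain* is $m$.

Each $R$ constructed below is a sum of independent symmetric variables, so the symmetry requirement always holds. If $Q$ depends on further attributes, we can apply (4) after fixing them, and then average.

**Lemma A.2 (Majority).** *There is an amplifier of degree one and gain one whose size and parameters depend only on $t$.*

*Proof.* For an even $B\ge4$, let $R(u)=u_1+\dots+u_B$ and $Z=\{R=0\}$. Then $\mathbb P[Z]\ge1/(B+1)$. Let $u^{\oplus i}$ be $u$ with coordinate $i$ reversed, and let $D_iQ(u)=Q(u)-Q(u^{\oplus i})$.

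Take $u\in Z$ with $Q(u)\ne0$. For exactly $B/2$ indices $i$, the sign of $R(u^{\oplus i})$ is opposite to that of $Q(u)$. For each such index, $|Q(u)|\le|D_iQ(u)|+v(u^{\oplus i})$. Averaging gives

$$\|Q\|_Z\le\frac2B\sum_i\|D_iQ\|_Z+2(B+1)\,\mathbb E[v].$$

By Parseval's identity, $\sum_i\|D_iQ\|_2^2\le4t\|Q\|_2^2$. By (3) and Cauchy–Schwarz, the first term above is therefore at most

$$4e^t\sqrt{t/B}\;H(\log(B+1))\,\|Q\|.$$

For large $B$ this is at most $\|Q\|/2$. ∎

**Lemma A.3 (Chaining).** *Given amplifiers of degree at most $d$ with parameters $(r_i,a_i,m_i)$, $i=1,\dots,j$, there is an amplifier of degree at most $d$ whose size is the sum of their sizes, with*

$$r=\sum_ir_i,\qquad m=\sum_im_i,\qquad a=\max_i\Big(a_i+\sum_{l>i}r_l-\sum_{l<i}m_l\Big).$$

*Proof.* By induction it suffices to treat $j=2$. Place the amplifiers on disjoint attributes. Let $Z=Z_1\cap Z_2$ and $R=R_1+MR_2$, with $M$ so large that $R$ has the sign of $R_2$ wherever $R_2\ne0$. Define $v$ using $R$.

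On $Z_2$ we have $R=R_1$. Applying the first amplifier conditionally gives

$$\|Q\|_Z\le2^{-m_1}\|Q\|_{Z_2}+2^{a_1+r_2}\,\mathbb E[v\mathbf 1_{Z_2}].$$

The second amplifier gives

$$\|Q\|_{Z_2}\le2^{-m_2}\|Q\|+2^{a_2}\,\mathbb E\big[v\mathbf 1[R_2\ne0]\big].$$

Substitute the second bound into the first, and use the disjointness of $Z_2$ and $\{R_2\ne0\}$. ∎

In a chain, a large $a_i$ is offset by earlier gains, but a large $r_i$ is not. The next lemma makes $r$ a constant, at the price of one degree.

**Lemma A.4 (Gating).** *Suppose that there is an $(r,a,m)$-amplifier of degree at most $d$ and size $N$, and let $q=(t+1)(r+1)$. Then there is a*

$$\big(t+1,\ \ a+q,\ \ m-t-1-\log H(q)\big)\text{-amplifier}$$

*of degree at most $d+1$ and size $(t+1)(N+1)$.*

*Proof.* Let $(R_0,Z_0)$ be the given amplifier. Take $t+1$ disjoint blocks $(z_i,u^i)$, where $u^i\in\{\pm1\}^N$ and $z_i$ is one attribute rescaled to $\{0,1\}$. Let

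$$R=\sum_{i=1}^{t+1}z_iR_0(u^i),\qquad Z=\{z=0\}.$$

For $J\subseteq[t+1]$, let $E_J$ be the event that $z$ is the indicator vector of $J$ and that $u^i\in Z_0$ for all $i\in J$. Thus $E_\emptyset=Z$.

For each $i$, independently draw $u^i$ uniformly from the cube and $\tilde u^i$ uniformly from $Z_0$. Let $x^J$ be the point whose $i$-th block is $(1,\tilde u^i)$ if $i\in J$, and $(0,u^i)$ otherwise. Then $x^J$ is uniform on $E_J$. Every monomial of $Q$ misses some block, so $\sum_J(-1)^{|J|}Q(x^J)=0$. Consequently,

$$\|Q\|_Z\le\sum_{J\ne\emptyset}\|Q\|_{E_J}.$$

Fix $J\ne\emptyset$ and let $i=\min J$. Obtain $E'_J$ from $E_J$ by dropping the condition $u^i\in Z_0$. Then $\mathbb P[E'_J]\ge2^{-(t+1)-tr}\ge2^{-q}$, and $R=R_0(u^i)$ on $E'_J$. Apply (4) in the variables $u^i$, and then apply (3):

$$\|Q\|_{E_J}\le2^{-m}\|Q\|_{E'_J}+2^a\,\mathbb E[v\mid E'_J]\le2^{-m}H(q)\|Q\|+2^{a+q}\,\mathbb E[v\mathbf 1_{E'_J}].$$

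The events $E'_J$ are disjoint, so summing over $J$ proves the claim. ∎

**Lemma A.5.** *For every $d\ge1$ there is a $C=C(d,t)$ such that, for all integers $k\ge1$ and $1\le m\le A_d(k)$, there is a $(Ck,Ck,m)$-amplifier of degree at most $d$ and size at most $Cm$.*

*Proof.* For $d=1$, chain $m\le2k$ copies of the amplifier from Lemma A.2. Now assume the claim for $d-1$, with constant $C$.

We first show that there is an integer $D=D(d,t)$ with the following property:

(∗) Whenever $1\le k'\le m'\le A_{d-1}(k')$, there is a $(D,Dk',m')$-amplifier of degree at most $d$ and size at most $Dm'$.

Chain $j$ copies of the amplifier given by the induction hypothesis. The result has parameters $(jCk',jCk',jm')$. Now apply Lemma A.4, in which $q\le(t+1)(jC+1)k'$. The gain drops by $O(\log j+\log m'+1)$, with an implied constant depending only on $t$ and $C$. For a sufficiently large $j=j(d,t)$, this drop is at most $(j-1)m'$ for all $m'\ge1$. The new parameter $a$ is $O(k')$ and the size is $O(m')$. This proves (∗).

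Given $m\le A_d(k)$, let $m_0=1$ and $m_i=\min\{m,A_{d-1}(m_{i-1})\}$. Let $I\ge1$ be the first index with $m_I=m$. By the definition of $A_d$, we have $I\le k$. The sequence at least doubles at each step before the last, so $\sum_{i=1}^Im_i\le3m$.

Let stage $i$ consist of $D$ copies of the $(D,Dm_{i-1},m_i)$-amplifier from (∗). Chain stages $1,\dots,I$ in this order. The result has $r\le D^2k$, gain at least $m$, and size at most $3D^2m$.

Stage $i-1$ has total gain $Dm_{i-1}$, which offsets the parameter $a$ of every amplifier in stage $i\ge2$. In stage 1 that parameter equals $D$. By Lemma A.3, the chain has $a\le D+D^2k$. Thus $C(d,t)=3D^2$ suffices. ∎

*Proof of Proposition 4.2.* Take $(R,Z)$ from Lemma A.5 and add one attribute $x_0$. Let $f=\mathrm{sign}(R+\theta x_0)$, where $\theta>0$ is smaller than every nonzero value of $|R|$. Since $R$ is symmetric, $\mathbb Ef=0$.

Let $\mu=2^{-Ck}$. Let $\mathcal H$ be the set of functions

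$$h=\mu\,\mathbf 1_Z/\mathbb P[Z]+h',$$

where $h'$ takes values in $[0,1]$ and vanishes on $\{R=0\}$. Every $h\in\mathcal H$ takes values in $[0,1]$ and has $\mathbb Eh\ge\mu$. Let $\mathcal Q$ be the convex hull of $\{\pm\chi_S:|S|\le t\}$, so that $\|Q\|\le1$ for $Q\in\mathcal Q$.

For a fixed $Q$, the quantity $\mathbb E[fhQ]$ is minimized by $h'=\mathbf 1[QR<0]$. Both $\mathcal H$ and $\mathcal Q$ are convex and compact, so the minimax theorem and (4) give

$$\min_{h\in\mathcal H}\max_{Q\in\mathcal Q}\mathbb E[fhQ]=\max_{Q\in\mathcal Q}\Big(\mu\,\mathbb E[fQ\mid Z]-\mathbb E[v]\Big)\le2^{-m}.$$

A minimizing $h$ gives the required mask. Increasing $C$ by one accounts for $x_0$. ∎

## B. Proof of Proposition 4.3

**Lemma B.1.** *If $1\le L\le A_s(3)-5$, there is a tree of depth at most $s$ on the nodes $0,\dots,L$, rooted at $0$, in which parents precede their children and, for every $j$, at most $2j+5$ nodes have their parent in $\{0,\dots,j\}$.*

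*Proof.* Define a tree $\mathcal T(s,k)$ whose root has $k$ children. If $s=1$, the children are leaves. Otherwise the $i$-th child is the root of $\mathcal T(s-1,k_{i-1})$, where $k_0=1$ and $k_i=A_{s-1}(k_{i-1})$.

Traverse the tree in preorder, and keep a balance. At each node, add two and subtract its number of children. We claim that if the balance starts at $k$ or more, then it stays nonnegative and ends at $A_s(k)$ or more.

After the root, the balance is at least two. If $s=1$, the leaves then add $2k$. If $s>1$, induction shows that the balance stays nonnegative and is at least $k_i$ after the $i$-th subtree. Since $k_k=A_s(k)$, the claim follows.

Take $k=3$, start from balance three, and number the nodes in preorder. Nonnegativity says that nodes $0,\dots,j$ have at most $3+2(j+1)$ children in total. If there are $L'$ non-root nodes, the final balance is $L'+5$, so $L'\ge L$. Keep the nodes $0,\dots,L$. ∎

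**The classifier.** We first treat $\ell=1$. Take the tree from Lemma B.1, and let $T_j$ be the set of non-root nodes on the path to $j$. Use the following disjoint groups of attributes:

- a pair for each non-root node $v$, with average $y_v\in\{-1,0,1\}$;
- five attributes for each node $j$, with sum $u_j\in\{\pm1,\pm3,\pm5\}$;
- $s$ single attributes $z_1,\dots,z_s$.

There are $7L+5+s$ attributes in total. Define

$$P_j=u_j\prod_{v\in T_j}y_v\prod_{i\le s-|T_j|}z_i,\qquad f=\mathrm{sign}\Big(\sum_{j=0}^L6^jP_j\Big).$$

Each $P_j$ is a product of linear forms in $s+1$ distinct groups. It is integer-valued with $|P_j|\le5$, and $P_0$ never vanishes. Hence the sum never vanishes, and $f$ equals $\sigma_j:=\mathrm{sign}(P_j)$ for the largest $j$ with $P_j\ne0$. Call this $j$ the *leader*.

Conditioning on all the values $|y_v|$ fixes the leader. A monomial of degree at most $s$ misses one of the leader's groups. Negating that group preserves the conditional distribution and reverses $f$. Therefore

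$$\mathbb E[f\chi_S]=0\qquad\text{for all }|S|\le s.\tag{5}$$

**The mask.** Let $E_j$ be the event that all of the following hold:

- $y_v\ne0$ for $1\le v\le j$;
- $y_v=0$ for every $v>j$ whose parent is at most $j$;
- $|u_j|=1$ and, if $j\ge1$, $|u_{j-1}|=5$.

The path to any node after $j$ contains a node of the kind in the second condition. So the leader on $E_j$ is $j$, and the events $E_j$ are disjoint. By Lemma B.1,

$$\mathbb P[E_j]\ge2^{-2j-5}\cdot\tfrac{20}{32}\cdot\tfrac2{32}\ge2^{-10}4^{-j}.$$

Fix a monomial $\chi_S$ with $|S|\le s+1$. Let $\lambda_j=1$ if $S$ consists of exactly one attribute from each group of $P_j$, and let $\lambda_j=0$ otherwise. We claim that

$$\mathbb E[\sigma_j\chi_S\mid E_j]=\lambda_j/5,\qquad\mathbb E[\sigma_{j-1}\chi_S\mid E_j]=\lambda_{j-1}\quad(j\ge1).\tag{6}$$

To see this, let $i\in\{j-1,j\}$, so that $P_i\ne0$ on $E_j$. If $\lambda_i=0$, then $S$ misses a group of $P_i$. Negating this group preserves $E_j$ and reverses $\sigma_i\chi_S$, so the expectation is zero. If $\lambda_i=1$, note that both attributes of each pair in $P_i$ equal their average on $E_j$. Thus $\sigma_i\chi_S$ reduces to $\mathrm{sign}(u_i)$ times one of the five summands of $u_i$. By symmetry its mean is $|u_i|/5$. This proves (6).

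Set $\sigma_{-1}=\lambda_{-1}=0$, and define

$$h=2^{-11}\sum_{j=0}^L5^{-j}\,\frac{\mathbf 1_{E_j}}{\mathbb P[E_j]}\,(1-\sigma_j\sigma_{j-1}).$$

The bound on $\mathbb P[E_j]$ gives $0\le h\le1$, and the term $j=0$ gives $\mathbb Eh\ge2^{-11}$. On $E_j$ we have $f\cdot(1-\sigma_j\sigma_{j-1})=\sigma_j-\sigma_{j-1}$. By (6), the following sum telescopes:

$$\mathbb E[fh\chi_S]=2^{-11}\sum_{j=0}^L5^{-j}\Big(\frac{\lambda_j}5-\lambda_{j-1}\Big)=2^{-11}5^{-L-1}\lambda_L.\tag{7}$$

This is at most $5^{-L}$ in absolute value, and it vanishes when $|S|\le s$.

**Taking products.** For general $\ell$, take copies $(f_i,h_i)$ on disjoint attributes, and let

$$f^*=\prod_{i=1}^\ell f_i,\qquad h^*=1-\prod_{i=1}^\ell(1-h_i).$$

Then $f^*$ is a threshold function of degree $d=\ell(s+1)$ with mean zero, and $\mathbb Eh^*\ge1-(1-2^{-11})^\ell$. Given $|S|\le d$, let $S_i$ be its part in copy $i$. Then

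$$\mathbb E[f^*h^*\chi_S]=\prod_i\mathbb E[f_i\chi_{S_i}]-\prod_i\mathbb E[f_i(1-h_i)\chi_{S_i}].$$

If some $|S_i|\le s$, both products vanish by (5) and (7). Otherwise every $|S_i|$ equals $s+1$. In that case all factors lie in $[-1,1]$, and corresponding factors differ by at most $5^{-L}$, by (7). The two products therefore differ by at most $\ell5^{-L}$. ∎
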